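# Outlying Hessian Eigenvalues in Convex Minimization: Near-Optimal Oracle Complexity and a Step-Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Step sizes of Barzilai–Borwein type are meant to free a gradient method from the worst-case smoothness constant $L$. We determine how far any first-order method can be freed from it when only a few directions are stiff. Let $P$ be a convex $C^2$ function whose Hessian has, at every point, no eigenvalue above $L$ and at most $k$ eigenvalues above $\ell$. The eigenvectors may vary from point to point, and the Hessian need not be Lipschitz. For initial distance $R$ and accuracy $\varepsilon\le 10^{-5}\ell R^2$, we prove that the dimension-free oracle complexity is
$$\sqrt{\min\{L,\,k^2\ell\}\,R^2/\varepsilon}$$
up to logarithmic factors. The upper bound is deterministic and counts only oracle calls. The lower bound covers randomized algorithms. Thus $k$ large outliers multiply the complexity by about $k$, whereas on quadratics they only add $k$ to it. Under the Polyak–Łojasiewicz inequality with constant $\mu$, we also give an adaptive step-size rule with which plain gradient descent halves the gradient norm in $C_k(1+\ell/\mu)\log^{k+1}(2L/\ell)$ steps, in every dimension. The constant $C_k$ depends only on $k$ but is very large.

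**Keywords:** Machine learning, Adaptive step size, Secant pairs, Outlying eigenvalues, Oracle complexity

**MSC Classification:** 90C25 · 90C60 · 68Q25

## 1 Introduction

Training a model such as logistic regression amounts to solving
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$
where $P$ is smooth and convex. The usual guarantees are polynomial in the smoothness constant $L$, even if the curvature reaches $L$ in only one direction.

Yang, Wang, Peng and Zhou [1] equip mini-batch SARAH [2] with Barzilai–Borwein (BB) steps [3], so that the step size follows the curvature seen in secant pairs. They state a contraction factor per epoch that contains neither $L$ nor the strong convexity constant $\mu$. Their parameter condition, however, forces each epoch to have at least $L/\mu$ steps, and their analysis uses only that a BB quotient lies in $[1/L,1/\mu]$. This leaves a basic question open: can curvature learned from gradients remove the polynomial dependence on $L$?

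Without further structure it cannot [4]. Hessians in learning problems, however, often have a few outlying eigenvalues above a much lower bulk [5]. On a quadratic with $k$ eigenvalues above $\ell$, conjugate gradients needs only $k+O(\sqrt{\ell/\mu}\log(1/\varepsilon))$ steps [6]. For general convex functions the stiff directions move with the iterate, and that argument fails. Nesterov's method [7] then gives $O(\sqrt{LR^2/\varepsilon})$ calls, and the center-of-gravity method [4] gives $O(d\log(LR^2/\varepsilon))$.

The closest earlier work is that of Kelner et al. [8], who ask for a non-quadratic analogue of this behavior of conjugate gradients. They obtain polylogarithmic dependence on the global condition number for functions that split over a fixed number of fixed orthogonal subspaces. Doikov et al. [9] and Liu et al. [10] exploit spectral decay for non-quadratic functions under higher-order smoothness assumptions. Zhang and Sra [11] treat functions with a bounded total number of smooth pieces.

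For step sizes alone, Davis et al. [12] obtain local nearly linear convergence under fourth-order growth. On general smooth convex functions, the silver rate [13] is optimal among predetermined schedules [14] and can be beaten adaptively [15], but these rates remain polynomial in $L$. To our knowledge, no earlier bound is both dimension-free and polylogarithmic in $L$ under a pointwise condition on the eigenvalues alone.

Suppose that the Hessian has at most $k$ eigenvalues above $\ell$ at each point. Our contributions are as follows.

1) We give a method that needs $\tilde O(k\sqrt{\ell R^2/\varepsilon})$ calls when $\varepsilon\le\ell R^2$. It converges linearly under the Polyak–Łojasiewicz (PL) inequality. The constant $L$ enters through a single logarithm (Theorems 1 and 2).

2) Under the PL inequality and for fixed $k$, we show that scalar step sizes already make the dependence on $L$ polylogarithmic, in any dimension (Theorem 3).

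3) For $\varepsilon\le10^{-5}\ell R^2$ and large $d$, we prove that no randomized method beats the better of our method and Nesterov's by more than logarithmic factors (Theorem 4).

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 proves the lower bound, and Section 5 concludes.

## 2 The Algorithms

An oracle call returns $P(w)$ and $\nabla P(w)$, which for (1) costs one pass over the data. We write $P^*$ for the optimal value and $\Pi_W$ for the orthogonal projection onto $W$. The eigenvalues of $\nabla^2P(w)$ are $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$, with $\lambda_j=0$ for $j>d$. Auxiliary symbols are local to each method and to the lower bound.

### 2.1 Basic Assumptions

**Assumption 1.** *$P$ is convex and $C^2$, and attains its minimum. For known $k\ge1$ and $0<\ell\le L$, we have $\lambda_1(w)\le L$ and $\lambda_{k+1}(w)\le\ell$ for all $w$.*

**Assumption 2.** *For some $\mu>0$, $\|\nabla P(w)\|^2\ge2\mu(P(w)-P^*)$ for all $w$.*

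Assumption 2 follows from $\mu$-strong convexity. It implies $P(w)-P^*\ge\frac\mu2\operatorname{dist}(w,\arg\min P)^2$ [16].

Our first method uses $k$ and $L$ only through a number $D$ such that
$$\sum_j\ln\max\{1,\lambda_j(w)/\ell\}\le D\qquad\text{for all }w. \tag{2}$$
Under Assumption 1 one may take $D=k\ln(L/\ell)$.

### 2.2 The Gaussian Centroid Method

The inner loop is a center-of-gravity method in which volume is replaced by a narrow Gaussian measure. Set
$$\lambda=100\ell,\qquad T=\lceil4000(1+D)\rceil,\qquad B=D+\frac{T+1}{100}.$$

**Algorithm 1** $\mathrm{Halve}(F,x_0,r)$

1. Set $\sigma^2=r^2/(16B+64\ln(2T))$ and $Q_0=\mathbb R^d$.
2. For $t=1,\dots,T$:
   - Let $x_t$ be the mean of $\mathcal N(x_0,\sigma^2I)$ conditioned on $Q_{t-1}$.
   - Set $g_t=\nabla F(x_t)$, and return $x_t$ if $g_t=0$.
   - Set $Q_t=Q_{t-1}\cap\{x:\langle g_t,x-x_t\rangle\le0\}$.
3. Return the $x_t$ with the smallest value of $F$.

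The outer loop is the accelerated proximal point method [17].

**Algorithm 2** Accelerated Gaussian centroid method

**Input:** $w_0$, a bound $R\ge\operatorname{dist}(w_0,\arg\min P)$, and $N\ge1$.

Define $\mathrm{Prox}(c)$ as follows. Put $F=P/\lambda+\frac12\|\cdot-c\|^2$. Starting from $c$, apply Halve $\lceil\log_2(2(N+1)^2)\rceil$ times in succession, with radii $2R,R,R/2,\dots$.

1. Set $x_0=z_0=w_0$.
2. For $j=1,\dots,N$, with $\theta_j=2/(j+1)$, set
$$c_j=(1-\theta_j)x_{j-1}+\theta_jz_{j-1},\qquad x_j=\mathrm{Prox}(c_j),\qquad z_j=z_{j-1}+(x_j-c_j)/\theta_j.$$
3. Return $\hat w=\mathrm{Prox}(x_N)$.

**Remark 1.** The set $Q_t$ is invariant under translations orthogonal to $g_1,\dots,g_t$. Hence in Algorithm 1, $x_{t+1}-x_0$ lies in their span and is given by an integral in dimension at most $T$. We do not count the cost of computing it.

### 2.3 The Step-Size Rule

The second method is gradient descent:
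$$w_{t+1}=w_t-s_t\nu_t,\qquad \nu_t=\nabla P(w_t)/\|\nabla P(w_t)\|,\qquad s_t>0. \tag{3}$$
It uses no function values and never discards a step. As in [8, 12], long steps are interleaved with short ones.

The rule maintains a subspace $V$ with $\operatorname{dist}(\nu_t,V)\le\delta$. While $V$ is fixed, it follows a *shadow path* in $V$:
$$u_t=\Pi_V\nu_t/\|\Pi_V\nu_t\|,\qquad x_{t+1}=x_t-s_tu_t .$$

The following constants depend only on $k$. Let $M_0$ bound the size of a minimal $\frac1{2\sqrt{k+2}}$-net of the unit sphere in dimensions up to $k+1$. Set
$$q=\lceil24M_0\sqrt{k+2}\rceil,\qquad \beta^2=1/(200q^3),\qquad\Lambda_0=0,\qquad\theta_1=1/2.$$
For $j=1,\dots,k+1$, let $M_j$ similarly bound a minimal $\theta_j/100$-net of the ball of radius $2$, and put
$$N_j=\lceil576M_j/(\beta\theta_j)^2\rceil,\qquad\sigma_j=12/(N_j\theta_j).$$
Take $T_j=q^{3i}$ and $\rho_j=2q^{-2i}$, with the integer $i$ so large that $M_jN_jT_j\rho_j^2\le\frac14$ and $\Lambda_{j-1}\rho_j\le\theta_j/100$. Then set
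$$\Lambda_j=2M_jN_j(\sigma_j+T_j\Lambda_{j-1}\rho_j),\qquad\theta_{j+1}=\theta_j/(200\Lambda_j).$$
Finally let $\Lambda=\max_j\Lambda_j$. Choose $\delta>0$ such that
$$8\delta\Lambda^2\le\beta^2\rho_j^2\quad\text{and}\quad100\delta\Lambda\le\theta_j\qquad(1\le j\le k+1), \tag{4}$$
and put $c_0=\delta^{2k+2}/(16(k+1)^3\Lambda)$.

**Algorithm 3** $\mathrm{Fly}_j(W,r)$, for a $j$-dimensional subspace $W\subset V$

$\mathrm{Fly}_0$ returns at once. For $j\ge1$, run sweeps of radii $r,r/2,r/4,\dots$. Return when a sweep succeeds, or after the first sweep of radius at most $h$, a threshold set in Algorithm 4.

A *sweep* of radius $r'$ starting at the shadow point $x$ stops and *succeeds* as soon as $\|x_t-x\|\ge r'$. Until then it performs $N_j$ rounds for each point $c$ of a minimal $\theta_jr'/100$-net of the ball $B(x,2r')\subset V$. It *fails* if it completes all these rounds.

A *round* makes at most $T_j$ attempts of the following kind.

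1. At the current shadow point $y$, choose a unit vector $e\in W$ with $\Pi_W(y-c)=\|\Pi_W(y-c)\|\,e$.
2. Run $\mathrm{Fly}_{j-1}(W\cap e^\perp,\rho_jr')$, and interrupt it as soon as $|\langle u_t,e\rangle|\ge\theta_j$.
3. If this test fires, take one step (3) with $s_t=\sigma_jr'$ and end the round.

**Algorithm 4** One phase of gradient descent

Set $\gamma=\|\nabla P(w_0)\|/2$, $r=c_0\gamma/\ell$ and $h=\gamma/(8L\Lambda)$. Stop as soon as $\|\nabla P(w_t)\|\le\gamma$. Until then, repeat the following *epoch*.

1. Let $V$ be the span of the current $\nu_t$.
2. Run $\mathrm{Fly}_{\dim V}(V,r)$. If $\operatorname{dist}(\nu_t,V)>\delta$ at some iterate, interrupt the call, enlarge $V$ by $\nu_t$, and repeat this step from the current iterate.

**Remark 2.** Each test is evaluated when it becomes active and again at every new iterate. Outer tests take precedence, and a test that fires terminates all calls inside it.

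## 3 Convergence Analysis

### 3.1 Convergence Results for the Gaussian Centroid Method

We use Grünbaum's inequality in its log-concave form [18]: a halfspace containing the mean of a log-concave density has probability at least $1/e$.

**Lemma 1.** *Suppose that Assumption 1 and (2) hold. Let $F=P/\lambda+\frac12\|\cdot-c\|^2$ have minimizer $x^*$, and let $\|x_0-x^*\|\le r$. Then the output $\hat x$ of Algorithm 1 satisfies $F(\hat x)-F(x^*)\le r^2/8$ and $\|\hat x-x^*\|\le r/2$.*

*Proof.* Since $F$ is $1$-strongly convex, the first claim implies the second. Translate so that $x_0=0$, and suppose that $F(x_t)-F(x^*)>r^2/8$ for all $t$. We show that $Q_T$ then has more Gaussian measure than Grünbaum's inequality allows.

Let $E=\operatorname{span}(g_1,\dots,g_T,x^*)$. It contains every $x_t$ by Remark 1. Let $F_E$ be the restriction of $F$ to $E$. By eigenvalue interlacing, (2), and the inequality $1+a/100\le1.01\max\{1,a\}$,
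$$\ln\det\nabla^2F_E\le B,\qquad\operatorname{tr}\big(I-(\nabla^2F_E)^{-1}\big)\le B. \tag{5}$$
The second bound follows from the first because $1-1/a\le\ln a$.

The map $\nabla F_E$ is a $C^1$ diffeomorphism of $E$. Draw $\xi\sim\mathcal N(0,\sigma^2I_E)$ and define
$$X=(\nabla F_E)^{-1}(\xi),\qquad Y=X-x^*,\qquad Z=\xi-Y.$$
Strong convexity gives $\langle Z,Y\rangle\ge0$, so $\langle\xi,Z\rangle=\langle Z,Y\rangle+\|Z\|^2\ge0$. Gaussian integration by parts and (5) give $\mathbb E\langle\xi,Z\rangle\le\sigma^2B$.

Put $a_t=x_t-x^*\ne0$ and $\hat a_t=a_t/\|a_t\|$. Strong convexity at $x_t$, and then at $X$, gives
$$\begin{aligned}\langle g_t,X-x_t\rangle&\le F(X)-F(x_t)-\tfrac12\|Y-a_t\|^2\\&\le\langle\xi,Y\rangle-\tfrac12\|Y\|^2-\tfrac12\|Y-a_t\|^2-r^2/8\\&\le\langle Z,Y\rangle+\tfrac12\langle Y,\hat a_t\rangle^2-r^2/8\\&\le\langle\xi,Z\rangle+\langle\xi,\hat a_t\rangle^2-r^2/8 .\end{aligned}$$
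Since $\mathbb E\exp(\langle\xi,\hat a_t\rangle^2/(4\sigma^2))=\sqrt2$, we have $\mathbb E\max_t\langle\xi,\hat a_t\rangle^2\le4\sigma^2\ln(2T)$. The nonnegative variable $\langle\xi,Z\rangle+\max_t\langle\xi,\hat a_t\rangle^2$ therefore has mean at most $r^2/16$. By Markov's inequality, $X\in Q_T$ with probability at least $1/2$.

Let $\varphi$ be the density of $\xi$. Because $\|\nabla F_E(x)\|\ge\|x-x^*\|$, the density of $X$ satisfies
$$\varphi(\nabla F_E(x))\det\nabla^2F_E(x)\le e^B\varphi(x-x^*).$$
By the Cauchy–Schwarz inequality,
$$\tfrac14e^{-2B}\le\Big(\int_{Q_T\cap E}\varphi(x-x^*)\,dx\Big)^2\le e^{r^2/\sigma^2}\int_{Q_T\cap E}\varphi(x)\,dx .$$
The last integral is the Gaussian measure of $Q_T$ in $\mathbb R^d$, which is at most $(1-1/e)^T\le e^{-0.45T}$. Hence
$$0.45T\le18B+64\ln(2T)+\ln4\le0.18T+64\ln(2T)+18D+2 .$$
For $T\ge4000(1+D)$ we have $64\ln(2T)\le0.15T$ and $18D+2\le0.01T$. This is a contradiction. □

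**Theorem 1.** *Under Assumption 1 and (2), Algorithm 2 makes $O((1+D)N\log(2N))$ oracle calls and returns $\hat w$ with*
$$P(\hat w)-P^*\le\frac{850\,\ell R^2}{(N+1)^2}.$$
*In particular, accuracy $\varepsilon\le\ell R^2$ is reached, in every dimension, within*
$$O\Big(k\log\frac{2L}{\ell}\cdot\sqrt{\frac{\ell R^2}{\varepsilon}}\,\log\frac{2\ell R^2}{\varepsilon}\Big)\ \text{calls.}$$

*Proof.* We follow the standard error analysis for accelerated methods [19]. Fix a minimizer $w^*$ with $\|w_0-w^*\|\le R$. Let
$$M(c)=\min_x\Big\{P(x)+\frac\lambda2\|x-c\|^2\Big\},$$
with the minimum attained at $p(c)$. The function $M$ is convex and $\lambda$-smooth, with $\nabla M(c)=\lambda(c-p(c))$ and $\min M=M(w^*)=P^*$. In particular $\|c-p(c)\|\le\|c-w^*\|$.

Put $\eta=R/(N+1)^2$. If $\|c-w^*\|\le2R$, then Lemma 1 gives
$$\|\mathrm{Prox}(c)-p(c)\|\le\eta,\qquad P(\mathrm{Prox}(c))\le M(c)+\lambda\eta^2/2. \tag{6}$$
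If (6) holds at $c_j$, then smoothness and convexity of $M$ give, for every $u$,
$$M(x_j)-M(u)\le\tfrac\lambda2\big(\|c_j-u\|^2-\|x_j-u\|^2\big)+\lambda\eta\|x_j-u\|.$$
Take $u=(1-\theta_j)x_{j-1}+\theta_jw^*$, so that $c_j-u=\theta_j(z_{j-1}-w^*)$ and $x_j-u=\theta_j(z_j-w^*)$. Define
$$\Phi_0=R^2,\qquad\Phi_j=\frac{2(M(x_j)-P^*)}{\lambda\theta_j^2}+\|z_j-w^*\|^2 .$$
Since $\theta_1=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$, we obtain $\Phi_j\le\Phi_{j-1}+(j+1)\eta\sqrt{\Phi_j}$. Hence $\sqrt{\Phi_j}\le\sqrt{\Phi_{j-1}}+(j+1)\eta$.

By induction, $\sqrt{\Phi_j}\le2R$ for $j\le N$. Indeed, $x_j$ and $c_{j+1}$ are convex combinations of $z_0,\dots,z_j\in B(w^*,2R)$, so (6) remains available at each step. Thus $M(x_N)-P^*\le8\lambda R^2/(N+1)^2$, and (6) at $x_N$ completes the proof. □

**Theorem 2.** *Suppose in addition that Assumption 2 holds. Restart Algorithm 2 with $N=\lceil83\sqrt{\ell/\mu}\rceil$ and radii $R,R/2,R/4,\dots$. After $j$ runs, $P(\hat w)-P^*\le\frac\mu2R^24^{-j}$. Each run makes*
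$$O\big((1+D)\sqrt{1+\ell/\mu}\,\log(2+\ell/\mu)\big)\ \text{calls.}$$

*Proof.* By Theorem 1, a run with radius $R$ ends with gap at most $\mu R^2/8$. Its output is therefore within $R/2$ of a minimizer, and the claim follows by induction. □

**Remark 3.** For $\mu$-strongly convex $P$, taking $\ell=\mu$ gives $O(1+\sup_w\ln\det(\nabla^2P(w)/\mu))$ calls per run. For logistic regression with data matrix $A$ and regularizer $\frac\mu2\|w\|^2$, this is $O(1+\ln\det(I+A^TA/(4n\mu)))$.

### 3.2 Convergence Results for the Step-Size Rule

Assumption 1 is in force throughout. We first show that large gradients at nearby points almost lie in a subspace of dimension $k+1$. Define the convex set
$$G_\Delta(x)=\{g:\ P(z)\ge P(x)+\langle g,z-x\rangle-\Delta\ \text{ for all }z\}.$$

**Lemma 2.** *Any $(k+1)$-dimensional Euclidean ball in $G_\Delta(x)$ has radius at most $\sqrt{2\ell\Delta}$.*

*Proof.* Let the ball have center $g$, radius $\rho>0$ and direction space $U$. For $\ell'>\ell$ and $z\in U$,
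$$\psi(z):=P(x+z)-P(x)-\langle g,z\rangle-\tfrac{\ell'}2\|z\|^2\ge\rho\|z\|-\Delta-\tfrac{\ell'}2\|z\|^2 .$$
At a local minimum of $\psi$ on $U$, the Hessian of $P$ would be at least $\ell'$ on $U$, contradicting $\lambda_{k+1}\le\ell$. So the minimum of $\psi$ over $\|z\|\le\rho/\ell'$ is attained on the boundary. This gives $0=\psi(0)\ge\rho^2/(2\ell')-\Delta$. Let $\ell'\downarrow\ell$. □

**Lemma 3.** *Let $k+2$ points have pairwise distances at most $r$ and gradients of norm at least $\gamma>0$. Their normalized gradients span a parallelepiped of volume at most $4(k+1)\sqrt{\ell r/\gamma}$.*

*Proof.* Label the points $w_0,\dots,w_{k+1}$ and their gradients $g_0,\dots,g_{k+1}$ so that $g_0$ is shortest. Form the secant pairs $s_i=w_i-w_0$ and $y_i=g_i-g_0$. By convexity, $g_0\in G_0(w_0)$ and $g_i\in G_{s_i^Ty_i}(w_0)$. The BB denominator satisfies $s_i^Ty_i\le2r\|g_i\|$.

Put $a_i=\gamma y_i/\|g_i\|$. Taking convex combinations shows that
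$$g_0+\operatorname{conv}(0,a_1,\dots,a_{k+1})\subset G_{2r\gamma}(w_0).$$
Let $H$ be the least distance from an $a_i$ to the span of the others. If $H>0$, the gradients of the barycentric coordinates of this simplex have norms summing to at most $2(k+1)/H$. The inradius is the reciprocal of that sum. Lemma 2 therefore gives $H\le4(k+1)\sqrt{\ell r\gamma}$.

One normalized gradient is within $H/\gamma$ of the span of the other $k+1$, which proves the claim. □

Next we analyze Algorithm 3 for a fixed $V$ with $\dim V\le k+1$. The *length* of a stretch of consecutive steps is $\sum s_t$, and its *energy* is $\sum s_t^2$. A stretch is a *$\rho$-flight* if its energy is at most $\beta^2\rho^2$ and its shadow endpoints are at least $\rho$ apart. Shadow points are compared through the values $P(w_t)$ of the corresponding iterates.

Consider a stretch of length at most $\mathcal L$ and energy at most $\mathcal E$. If $P(w_i)\le P(w_t)$ within it, then $\langle\nu_t,w_t-w_i\rangle\ge0$. Since $\|u_t-\nu_t\|\le2\delta$,
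$$\langle u_t,x_t-x_i\rangle\ge-4\delta\mathcal L. \tag{7}$$
If $P(w_i)\le P(w_t)$ for all $a\le t<b$, expanding the squares gives
$$\|x_b-x_i\|^2\le\|x_a-x_i\|^2+\mathcal E+8\delta\mathcal L^2. \tag{8}$$

**Lemma 4.** *Every call $\mathrm{Fly}_j(W,r)$ made within Algorithm 4, interrupted or not, has length at most $\Lambda_jr$ and energy at most $\beta^2r^2$. It takes $O_k(K^j)$ steps, where $K=2+\log_2(L/\ell)$.*

*Proof.* By induction on $j$, a sweep of radius $r'$ has length at most $\Lambda_jr'/2$. Its energy is at most
$$M_jN_j(\sigma_j^2+T_j\beta^2\rho_j^2)r'^2\le\beta^2r'^2/2.$$
Summing over the radii gives the first two bounds. All radii are at most $c_0\gamma/\ell\le hL/\ell$, so a call has at most $K$ sweeps. The step counts thus satisfy $S_j\le KM_jN_j(1+T_jS_{j-1})$, with $S_0=0$. □

The next proof adapts the argument that self-contracted curves have finite length [20, 21].

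**Lemma 5.** *A stretch of $q^{3i}$ consecutive $\rho$-flights, whose length $\mathcal L$ satisfies $8\delta\mathcal L^2\le\beta^2\rho^2$, is a $q^{2i}\rho$-flight.*

*Proof.* By iteration it suffices to treat $i=1$. The energy bound is immediate. Scale so that $\rho=1$, and put $J=q^3$. The additive term in (8) is then at most $1/100$.

Let $p_0,\dots,p_J$ be the shadow endpoints of the flights, and let $z_a$ be the earliest best point of the stretch up to $p_a$. By (8), $\|p_a-z_a\|\le0.1$, so $\|z_{a+1}-z_a\|\ge0.8$. For $a<b\le c$, (8) also gives $\|z_b-z_c\|^2\le\|z_a-z_c\|^2+0.01$, that is,
$$2\langle z_b-z_a,z_c-z_a\rangle\ge\|z_b-z_a\|^2-0.01 .$$
Taking $b=a+1$ shows that $\|z_c-z_a\|\ge1/3$ whenever $c>a$. Hence, for each $a<J$, the unit vectors from $z_a$ to the later points have pairwise nonnegative inner products.

By Carathéodory's theorem, the convex hull of these unit vectors is at distance at least $1/\sqrt{k+2}$ from the origin. So some vector $\xi_a$ of the net of the sphere satisfies
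$$\langle\xi_a,z_c-z_a\rangle\ge\frac{\|z_c-z_a\|}{2\sqrt{k+2}}\ge\frac1{6\sqrt{k+2}}\qquad(c>a).$$
At least $J/M_0$ indices share the same $\xi_a$. The points $z_a$ therefore have diameter at least $(J/M_0-1)/(6\sqrt{k+2})$. They all lie within $\|p_0-p_J\|+0.2$ of $z_J$. Thus
$$\|p_0-p_J\|\ge\frac{J/M_0-1}{12\sqrt{k+2}}-0.2\ge2q^2-1\ge q^2.\qquad\square$$

**Lemma 6.** *Every uninterrupted call $\mathrm{Fly}_j(W,r)$ is an $r$-flight.*

*Proof.* Let $m=\dim V$. The vectors $e_{j+1},\dots,e_m$ of the enclosing attempts form an orthonormal basis of $V\cap W^\perp$. None of their tests fires, so throughout the call
$$\operatorname{dist}(u_t,W)^2\le\sum_{i=j+1}^m\theta_i^2\le2\theta_{j+1}^2. \tag{9}$$
For $j=0$ this is impossible, since $\|u_t\|=1$, and the claim is vacuous. Let $j\ge1$ and assume the claim for $j-1$. We make three observations about a sweep of radius $r'$.

*(i) In a failed sweep, every round ends with a step.* Otherwise some round consists of $T_j$ consecutive $\rho_jr'$-flights. By (4) and Lemma 5, its endpoints are at least $2r'$ apart. But a failed sweep stays in an open ball of radius $r'$.

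*(ii) A sweep with $r'\le h$ cannot fail.* Its length is at most $\gamma/(8L)$, and all gradients have norm above $\gamma$. Hence its directions $\nu_t$ differ by at most $1/4$, and its directions $u_t$ have pairwise inner products at least $1/2$. If it failed, (i) would give length at least $N_j\sigma_jr'\ge2r'$, and hence displacement at least $r'$.

*(iii) A failed sweep is never followed by a successful one.* Suppose a sweep of radius $r'$ goes from $x$ to $x'$ and fails, and the next succeeds at $x''$. Let $z$ be the best point of the two sweeps. Then $\|z-x\|\le2r'$, and the additive term in (8) is at most $2\beta^2r'^2\le(r'/20)^2$.

By (8), $\|x''-z\|\le r'/20$, so $\|x'-z\|\ge0.45r'$. By (8) again, every point $x_t$ of the first sweep satisfies $\|x_t-z\|\ge0.4r'$.

Let $c$ be a net point within $\theta_jr'/100$ of $z$. Consider the last attempt of a round for $c$. It starts at some $y$, with $\Pi_W(y-c)=\alpha e$ and $\alpha\geq 0$, and is interrupted at some $x_t$. Then
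$$x_t-z=\alpha e+\Pi_W(x_t-y)+\Pi_W(c-z)+\Pi_{W^\perp}(x_t-z).$$
Each of the last three terms has norm at most $\theta_jr'/100$. This follows from Lemma 4, the choice of $c$, and (9), respectively. Hence $\alpha\ge r'/3$.

Since $|\langle u_t,e\rangle|\ge\theta_j$, we get $|\langle u_t,x_t-z\rangle|\ge\theta_jr'/4$. By (4) and (7), this inner product is positive. Keeping these $N_j$ terms in the derivation of (8) yields
$$\|x'-z\|^2\le4r'^2+(r'/20)^2-N_j\sigma_j\theta_jr'^2/2<0,$$
which is absurd.

By (ii) and (iii), the first sweep succeeds. Lemma 4 supplies the energy bound. □

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 4 halves the gradient norm within*
$$C_k\,(1+\ell/\mu)\,\log^{k+1}(2L/\ell)$$
*gradient steps, where $C_k$ depends only on $k$. The rule does not use $\mu$. Repeating it $\lceil\log_2(1/\varepsilon)\rceil$ times gives $\|\nabla P(w)\|\le\varepsilon\|\nabla P(w_0)\|$.*

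*Proof.* First, $\dim V$ never reaches $k+2$. If it did, the $k+2$ generating directions would span a volume above $\delta^{k+1}$, and their iterates would be within $(k+1)\Lambda r$ of one another. Lemma 3 bounds that volume by $4(k+1)\sqrt{(k+1)\Lambda c_0}=\delta^{k+1}$, a contradiction.

An epoch therefore has at most $k+1$ top-level calls. It takes $O_k(K^{k+1})$ steps and has energy at most $(k+1)\beta^2r^2$.

We show by induction that each completed epoch lowers the best value of the phase by at least $\gamma r/(4\Lambda)$. Let its last call go from $w$ to $w'$, and let $z$ be the best iterate up to $w$. By the induction hypothesis, $z$ belongs to this epoch or the preceding one.

For the true iterates, (8) holds with $\delta=0$. So $\|w-z\|^2\le2(k+1)\beta^2r^2\le(r/8)^2$. By Lemma 6, $\|w'-w\|\ge r-2\delta\Lambda r\ge7r/8$. Summing over the last call,
$$2\sum_ts_t\langle\nu_t,z-w_t\rangle=\|w'-z\|^2-\|w-z\|^2-\sum_ts_t^2\ge r^2/2 .$$
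Since $\sum_t s_t\le\Lambda r$, some $t$ has $\langle\nu_t,z-w_t\rangle\ge r/(4\Lambda)$. Convexity then gives
$$P(z)-P(w_t)\ge\frac{\gamma r}{4\Lambda}=\frac{c_0\gamma^2}{4\Lambda\ell}.$$
By Assumption 2, the initial gap is at most $2\gamma^2/\mu$. Hence there are at most $1+8\Lambda\ell/(c_0\mu)$ epochs. □

## 4 Lower Bound

We now show that the factor $k$ in Theorem 1 is necessary up to logarithms. The construction starts from Nemirovski's maximum of shifted coordinates [4], with local smoothing as in [22] and random directions as in [23]. The new ingredient is a dual regularizer. It keeps the newest block of coordinates stiff, so that they are revealed one at a time, while allowing only logarithmically many stiff blocks at any point.

### 4.1 The Hard Function

Fix integers $b,N\ge1$, and set
$$T=bN,\qquad s=T^{-1/2},\qquad a=\frac{s}{20N},\qquad\gamma=\frac ab,\qquad\tau=\frac1{8b^2}.$$
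Split $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_N$ of size $b$, and let $j(i)$ be the block containing $i$. For $p$ in the probability simplex $\Sigma\subset\mathbb R^T$, let $q_j$ be the mass of $B_j$ and $q_{>j}$ the mass of all later blocks.

Let $\psi(0)=0$ and $\psi'(x)=a\min\{bx,1\}$ for $x\ge0$. Define
$$\Omega(p)=\sum_i\big(4a\,j(i)+\gamma i\big)p_i+\sum_j\max\Big\{\sum_{i\in B_j}\psi(p_i),\ 2a(q_j-q_{>j}-\tau)\Big\}+\frac\gamma8\|p\|^2$$
and
$$h(y)=\max_{p\in\Sigma}\{\langle p,y\rangle-\Omega(p)\}.$$
The function $\Omega$ is $\gamma/4$-strongly convex, and $0\le\Omega\le7.5aN$ on $\Sigma$. Hence the maximizer $p(y)=\nabla h(y)$ is $4/\gamma$-Lipschitz.

Let $\tilde h$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\rho=\gamma\tau s/16$. It is convex and smooth, its gradient lies in $\Sigma$, and
$$\max_iy_i-0.4s\le\tilde h(y)\le\max_iy_i+\rho. \tag{10}$$

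**Lemma 7.** *If $y_i\le y_t+\gamma/4$ for all $i>t$, then $p_i(y)=0$ for all $i>t$.*

*Proof.* Suppose that the last index $i$ with $p_i>0$ exceeds $t$. Move a mass $\eta\in(0,p_i]$ from $i$ to $t$. Then $\langle p,y\rangle$ falls by at most $\eta\gamma/4$, and the quadratic part of $\Omega$ rises by at most $\eta\gamma/4$. The linear part falls by at least $\eta\gamma+4a\eta(j(i)-j(t))$. It remains to bound the block terms.

Suppose $j(i)>j(t)$. Only the terms with $j(t)\le j<j(i)$ can rise, each by at most $4a\eta$.

Suppose $j(i)=j(t)=j$. Only term $j$ can change, and $q_{>j}=0$. If $q_j>2\tau$, then
$$2a(q_j-\tau)>aq_j\ge\sum_{l\in B_j}\psi(p_l)$$
both before and after the move, so the term is unchanged. If $q_j\le2\tau$, it rises by at most $2ab\tau\eta=\eta\gamma/4$.

In every case the objective increases by at least $\eta\gamma/4$, contradicting optimality. □

**Lemma 8.** *At every $y^0$ we have $\nabla^2\tilde h(y^0)\preceq80b^2N^2s\,I$. Moreover, there is a set $S$ of at most $b(7+2\log_2b)$ coordinates such that $v^T\nabla^2\tilde h(y^0)v\le20N^2s\|v\|^2$ for every $v$ vanishing on $S$.*

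*Proof.* The first bound equals $4/\gamma$. Let $p^0=p(y^0)$, and call block $j$ *stiff* if $q_j-q_{>j}>\tau/2$ at $p^0$. At a stiff block, $q_j+q_{>j}\ge2q_{>j}+\tau/2$. So there are at most $1+\log_2(2/\tau)=5+2\log_2b$ stiff blocks. Let $S$ consist of their coordinates and of the at most $2b$ coordinates with $p^0_i>1/(2b)$.

If $\|y-y^0\|\le2\rho$, then $p(y)$ lies in the convex set $U=\{p\in\Sigma:\|p-p^0\|_1\le\tau/2\}$. On $U$, the term of each non-stiff block equals $\sum_{i\in B_j}\psi(p_i)$, and $p_i\le1/b$ for $i\notin S$. Thus $\Omega(p)-\frac{ab}2\sum_{i\notin S}p_i^2$ is convex on $U$.

For $y,y'\in B(y^0,2\rho)$, adding the two optimality inequalities gives
$$\langle p(y)-p(y'),y-y'\rangle\ge ab\sum_{i\notin S}\big(p_i(y)-p_i(y')\big)^2 .$$
If $y-y'$ vanishes on $S$, the Cauchy–Schwarz inequality then bounds the left side by $\|y-y'\|^2/(ab)$. This bound passes to the convolution near $y^0$, and $1/(ab)=20N^2s$. □

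### 4.2 Lower Bound for Randomized Algorithms

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $0<\ell\le L$ and $A=\min\{k/\log(2k),\sqrt{L/\ell}\}$. Let $d$ be sufficiently large in terms of the parameters below. Consider any randomized algorithm that queries values and gradients and outputs $\hat w$.*

*(a) Suppose $0<\varepsilon\le10^{-5}\ell R^2$ and the algorithm makes at most $cA\sqrt{\ell R^2/\varepsilon}$ calls. Then for some $P$ satisfying Assumption 1, with a minimizer of norm at most $R$, we have $P(\hat w)-P^*>\varepsilon$ with probability at least $1/2$.*

*(b) Suppose $0<\mu\le\ell/840$ and it makes at most $cA\sqrt{\ell/\mu}$ calls. Then for some $\mu$-strongly convex $P$ satisfying Assumption 1, we have $P(\hat w)-P^*>(P(0)-P^*)/8$ with probability at least $1/2$.*

*Proof.* Let $v_1,\dots,v_T\in\mathbb R^d$ be a uniformly random orthonormal family, and let $\delta=a/T$. Define
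$$y_i(w)=\langle v_i,w\rangle+\delta(T+1-i)\sqrt{1+\|w\|^2},\qquad P(w)=\tilde h(y(w))+\frac s{10}\|w\|^2 .$$

*Spectrum.* The Jacobian $J$ of $y$ has norm at most $1+\delta T^{3/2}\le\sqrt2$. Since $\nabla\tilde h\in\Sigma$, we can write $\nabla^2P=J^T\nabla^2\tilde h\,J+H$ with $\frac s5I\preceq H\preceq\frac s4I$. Put $\ell_0=42N^2s$. By Lemma 8 and the Courant–Fischer theorem, all eigenvalues of $\nabla^2P$ lie in $[\ell_0/(210N^2),\,4b^2\ell_0]$. At most $b(7+2\log_2b)$ of them exceed $\ell_0$.

*Values.* By (10),
$$P\Big(-s\sum_iv_i\Big)\le-0.8s,\qquad P(0)\le0.1s,\qquad P(w)\ge s\big(0.1\|w\|^2-\|w\|-0.4\big).$$
Hence the minimizer has norm at most $10$, and $P(0)-P^*\le3s$. Moreover,
$$y_T(w)\ge0\quad\Longrightarrow\quad P(w)-P^*\ge0.4s. \tag{11}$$

*Information.* Suppose the algorithm makes $T-1$ queries $w_1,\dots,w_{T-1}$ and outputs $w_T$. Define $P_t$ like $P$, but with $p$ restricted to the first $t$ coordinates. It depends only on $v_1,\dots,v_t$.

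Consider the run in which query $t$ is answered with $P_t$. In this run, $w_t$ is a function of $v_1,\dots,v_{t-1}$ and the algorithm's random bits. Given these, each $v_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Markov's inequality and a union bound,
$$|\langle v_i,w_t\rangle|\le\tfrac\delta2\|w_t\|\qquad\text{for all }t\le i\le T$$
with probability at least $1-4T^2/(\delta^2(d-T))$. This is at least $1/2$ for large $d$.

On this event, $y_i(w_t)<y_t(w_t)$ for all $i>t$. Since $2\rho\le\gamma/4$, Lemma 7 shows that $P=P_t$ near $w_t$. The run therefore coincides with the true one. Also $y_T(w_T)\ge0$, so (11) applies to the output. By averaging, some fixed family $v_1,\dots,v_T$ gives a gap of at least $0.4s$ with probability at least $1/2$.

*Parameters.* Let $b$ be the largest integer such that $b^2\le L/\ell$ and either $b=1$ or $b(7+2\log_2b)\le k$. Then $b$ is at least an absolute constant times $A$.

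Rescale the function and its argument so that $\ell_0$ becomes $\ell/4$ and the radius $10$ becomes $R$ (any $R$ will do in (b)). Assumption 1 then holds; when $b=1$, no eigenvalue exceeds $\ell$. The gap in (11) becomes $\ell R^2/(42000N^2)$, and it exceeds one eighth of the initial gap. The strong convexity constant becomes $\ell/(840N^2)$.

Take $N=\lfloor\sqrt{\ell R^2/\varepsilon}/210\rfloor$ for (a) and $N=\lfloor\sqrt{\ell/(840\mu)}\rfloor$ for (b). □

**Corollary 1.** *For $\varepsilon\le10^{-5}\ell R^2$, the dimension-free oracle complexity under Assumption 1, deterministic or randomized, is $\sqrt{\min\{L,k^2\ell\}R^2/\varepsilon}$ up to factors logarithmic in $k$, $L/\ell$ and $\ell R^2/\varepsilon$.*

*Proof.* Combine Theorem 4(a) with the better of Theorem 1 and Nesterov's $O(\sqrt{LR^2/\varepsilon})$ bound [7]. □

Taking every $f_i=P$ shows that Theorem 4 also bounds from below the number of component gradients needed for (1). In particular, it applies to SARAH with any sampling scheme and any step-size rule.

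## 5 Conclusions

When the Hessian of a convex function has at most $k$ eigenvalues above $\ell$ at each point, the smoothness constant that governs first-order complexity at high accuracy is $\min\{L,k^2\ell\}$, up to logarithmic factors. No fixed stiff subspace and no Lipschitz Hessian are needed. For fixed $k$ and under the PL inequality, adaptive scalar step sizes already remove the polynomial dependence on $L$.

Our upper bounds concern oracle calls with exact gradients. We have not bounded the arithmetic cost of Algorithm 1, the constant in Theorem 3 is far from practical, and we make no claim about the BB formula itself. It remains open whether mini-batch variance reduction can lower the cost of $n$ component gradients per call while keeping the logarithmic dependence on $L$.
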